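# Free energy identifies the features of a sparse autoencoder at every width

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse autoencoders are trained on a loss but judged by the features they recover, and the two can come apart: given spare latents, a sparsity penalty rewards splitting and merging the true features. Here we prove that the variational free energy of Bernoulli sparse coding rules this out. Let the data consist of independent sparse binary features in Gaussian noise. Take any model with a factorized prior and posterior, of any width and with any inference algorithm. If its free energy exceeds the entropy of the data by $\Delta$ nats, then the probability that it misreads even one feature of an input is at most $C(\Delta+\eta)$. The constant $C$ is absolute. The term $\eta$ depends only on the data, and is negligible for random dictionaries up to a constant fraction of the Shannon limit. The linear rate is optimal, and no such guarantee survives beyond one nat. A companion theorem shows that, for continuous amplitudes, any exact linear autoencoder with nearly independent latents is monosemantic. The proofs remove superposition by a linearity test.

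## 1 Introduction

Sparse autoencoders (SAEs) aim to recover the features that a network stores in superposition (Bricken et al., 2023). The number of features is unknown, so practitioners keep widening the dictionary. But width changes the answer. Latents split, absorb one another, and merge into conjunctions (Chanin et al., 2024; Leask et al., 2025), and the training objective itself favors these outcomes (Till, 2024; Dorrell, 2026).

Vafaii et al. (2026) recently introduced BeFOND, a Bernoulli sparse coding model that performs inference and learning by natural-gradient flow on one variational free energy. Its features keep improving from 16k to 524k latents, while those of sparsity-trained baselines level off. Their theory studies inference with the true dictionary held fixed, and learning with the inferred codes held fixed. It leaves open the question on which both depend: *must a model with low free energy have the right features?*

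Classical identifiability does not settle this. A trained model only approximates the data distribution, and models close in KL divergence can have very different representations (Nielsen et al., 2025). A wide model also has much freedom. Its atoms may be huge, may cancel, or may encode exponentially many combinations of features.

Here we show that this freedom does not help. Every input that a model misreads costs it, on average, a fixed amount of free energy. The exchange rate does not depend on the width, the dimension, the number of active features, or their frequencies.

Our contributions are as follows.

**(1)** We prove that excess free energy bounds the probability of misreading an input, with one latent per feature (Theorem 1).

**(2)** We show that the bound applies under near-maximal superposition, and derive width-scaling and finite-sample guarantees (Sections 4.1 and 4.2).

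**(3)** We show that the bound is optimal up to its constant, and that it depends on the factorized posterior (Section 4.3).

**(4)** We extend the method to real-valued codes, with total correlation in place of free energy (Theorem 6).

## 2 Background and Related Work

**Notation.** We write $|\cdot|$ for the Euclidean norm of a vector and the size of a set. Binary vectors are identified with their supports. Logarithms are natural, and $H$ and $h$ denote discrete and differential entropy.

**Sparse coding.** The data follow the Bernoulli–Gaussian model of Vafaii et al. (2026):
$$
x=Az+\varepsilon\in\mathbb R^d,\qquad z_j\overset{\rm ind}{\sim}\mathrm{Bernoulli}(\rho_j),\qquad \varepsilon\sim\mathcal N(0,I),
$$
with $\varepsilon$ independent of $z$. There are $K_\star$ true atoms $a_j$, with arbitrary frequencies $0<\rho_j\le1/4$. On average $k=\sum_j\rho_j$ features are active.

**Variational inference and free energy.** A *model* of width $K$ has atoms $\Phi=(\phi_1,\dots,\phi_K)$, a bias $b$, a covariance $\Sigma\succ0$, and prior probabilities $\pi_i\in(0,1)$. It also has an *inference rule*, which is any measurable map $r:\mathbb R^d\to[0,1]^K$. Writing $y$ for its latents, set
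$$
Q(x,y)=\mathcal N(x;b+\Phi y,\Sigma)\prod_i\mathrm{Bernoulli}(y_i;\pi_i),\qquad q(y\mid x)=\prod_i\mathrm{Bernoulli}(y_i;r_i(x)).
$$
The free energy and its excess over the entropy of the data are
$$
\mathcal F(x)=\mathbb E_{q}\log\frac{q(y\mid x)}{Q(x,y)},\qquad \Delta=\mathbb E\,\mathcal F(x)-h(x)\ge0 .
$$
The rule $r$ may be an amortized encoder or any number of BeFOND steps, with or without its rolling prior. We do not restrict how the model was trained. Exchanging "on" and "off" for a latent leaves $\mathcal F$ unchanged after adjusting $\phi_i$ and $b$, so we take $\pi_i\le1/2$. The *readout* is $\hat y_i(x)=\mathbf 1\{r_i(x)>1/2\}$.

**Recovery by wide dictionaries.** Sufficiently wide $\ell_1$ dictionary learning has optima with one atom per data point (Bach et al., 2008; Dorrell, 2026). Under noise, hard sparsity constraints can also fail at large width (Chidambaram et al., 2023). The closest positive results fix the number of active latents per input. Garfinkle and Hillar (2019) prove uniqueness and stability with a bounded overestimate of the width. Peng, Kleinberg and Garg (2026) recover every feature whose frequency exceeds a width-independent multiple of the total frequency left out. Our Corollary 3 has a similar form. Theorem 1 differs in imposing no sparsity constraint, and in bounding the error of every model with an absolute constant.

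**Independence as a learning principle.** Minimizing the sum of latent entropies goes back to Barlow et al. (1989). Uniqueness theorems for overcomplete independent component analysis assume exact equality of distributions (Eriksson and Koivunen, 2004; Wang and Seigal, 2024). Our theorems are dimension-free stability versions for sparse sources of unknown number, in the spirit of Friedgut, Kalai and Naor (2002). Rolínek et al. (2019) showed that factorized posteriors can select a representation in Gaussian VAEs.

**Linearity testing.** Lemma A.1 adapts two known ideas. Restricting to random cubes comes from direct sum testing (Dinur and Golubev, 2019; Westover et al., 2024). Combining induction on the dimension with hypercontractivity comes from Bafna, Srinivasan and Sudan (2017).

## 3 Excess free energy bounds the probability of misreading an input

**Measuring recovery.** A *matching* is an injective map $\iota:J\to[K]$ on a set of features $J\subseteq[K_\star]$. It *misreads* an input if $\hat y_{\iota(j)}\ne z_j$ for some $j\in J$, or if a feature outside $J$ is active. Let $\mathrm{Err}$ be the smallest misreading probability over all matchings. One wrong feature spoils the whole input.

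**Measuring confusability.** Distinct codes must produce distinguishable inputs. For $\mathcal Z\subseteq\{0,1\}^{K_\star}$, let $D(\mathcal Z)$ be the set of nonzero vectors $z^1+z^2-z^3-z^4$ with all $z^l\in\mathcal Z$. Define
$$
\eta=\min_{\mathcal Z}\Big[\Pr(z\notin\mathcal Z)+\sum_{s\in D(\mathcal Z)}e^{-|As|^2/32}\Big].
$$

**Theorem 1 (Feature recovery at every width).** *There is an absolute constant $C$ such that every model satisfies*
$$
\boxed{\ \mathrm{Err}\le C(\Delta+\eta).\ }
$$
*Moreover, let $t\in(0,1]$ and suppose that $\delta_t:=C(\Delta+\eta)/t^4\le1$. Then there is a matching $\iota:J\to[K]$ with the following properties.*

*(a) It misreads with probability at most $\delta_t$, and $\sum_{j\notin J}\rho_j\le\delta_t$.*

*(b) Every $j\in J$ satisfies*
$$
|\phi_{\iota(j)}-a_j|\le t,\qquad |\pi_{\iota(j)}-\rho_j|\le t\rho_j,\qquad \Pr(\hat y_{\iota(j)}\ne z_j)\le t\rho_j .
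$$

*(c) For $y\sim q(\cdot\mid x)$, the joint law of $z$ and $(y_i)_{i\notin\iota(J)}$ is within squared Hellinger distance $\delta_t$ of a law under which the two are independent.*

Thus every feature with frequency above $\delta_t$ has its own latent. The detection error in (b) is relative to that frequency, so rare features receive the same precision and recall guarantee as common ones. Part (c) says that the spare latents, however many there are, are nearly independent of the features.

**Why the theorem holds.** Suppose a latent for "red square" coexists with latents for "red" and "square". The factorized prior then generates red squares in two ways. A factorized posterior can use only one of them, and the probability spent on the other appears in $\Delta$.

An arbitrary model has no such labels, so the proof must first find them. Exchanging some latents between two model samples preserves the sum of the two inputs, and hence the sum of their true codes. The true code therefore passes a linearity test as a function of the latents. This gives $z=s_0+\sum_iy_is_i$ on most inputs, with integer vectors $s_i$. We then show that, apart from latents of small total prior mass, each nonzero $s_i$ is a distinct coordinate vector. Appendix B gives the proof.

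## 4 Theoretical analyses of superposition, width, and sharpness

Proofs for this section are in Appendix C.

### 4.1 Inference: the guarantee reaches the Shannon limit up to a constant

**Proposition 2 (Random dictionaries).** *Draw the atoms independently from $\mathcal N(0,c^2I/d)$. Let $m\ge1$ and $L\ge\max(2ek,\,1+m\log_2K_\star)$. If*
$$
d\log\Big(1+\frac{c^2L}{4d}\Big)\ge8(m+1)L\log(4K_\star),
$$
*then $\mathbb E_A\,\eta\le K_\star^{-m}$.*

Consider equal frequencies with $\log K_\star\le k\le K_\star^{0.9}$. The condition holds once $d\log(1+c^2k/d)\ge C_m\,k\log K_\star$. The same inequality with a smaller constant is necessary for any decoder. Indeed, $H(z)\ge0.1\,k\log K_\star$, while the Gaussian channel bound gives $\mathbb E_AI(z;x)\le\frac d2\log(1+c^2k/d)$.

In particular, Theorem 1 requires neither incoherent atoms nor linearly readable features.

### 4.2 Learning: optimal models improve with width and stay correct

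Order the features by decreasing frequency, and let $\bar\rho_K=\sum_{j>K}\rho_j$. Fano's inequality gives $H(z\mid x)=O(\eta K_\star+\eta\log(1/\eta))$ for $\eta\le1/2$. This term is therefore negligible under Proposition 2 with large $m$.

**Corollary 3 (Scaling with width).** *Suppose $|a_j|\le c$ for all $j$. If a model's expected free energy is within $\kappa$ of the infimum at its width $K$, then*
$$
1-e^{-\bar\rho_K}\ \le\ \mathrm{Err}\ \le\ C\Big(\kappa+\tfrac12c^2\bar\rho_K+\eta+H(z\mid x)\Big).
$$

The error of an optimal model thus follows the tail of the frequency distribution, up to a factor of order $c^2$. The tail term vanishes at $K=K_\star$, and further width cannot degrade the bound. Near-optimal models with different seeds or widths $K\ge K_\star$ must then agree on their features.

The conclusion also holds for the training loss, and for data that only approximately follow the model.

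**Corollary 4 (Finite samples and misspecification).** *There is an absolute constant $C$ for which the following hold.*

*(a) Fix a finite family $\mathcal M$ of models, and let $p$ be the data density. With probability $1-\alpha$ over $n$ independent inputs, every model in $\mathcal M$ satisfies*
$$
\mathrm{Err}\le C\Big(\frac1n\sum_{l=1}^n\big[\mathcal F(x_l)+\log p(x_l)\big]+\frac{2\log(|\mathcal M|/\alpha)}n+\eta\Big).
$$

*(b) Suppose the actual law of $(z,x)$ has KL divergence $\nu$ from the Bernoulli–Gaussian law. Then $\mathrm{Err}\le C(\Delta+\eta+\nu)$, with $\mathrm{Err}$ and $\Delta$ computed under the actual law.*

### 4.3 Ablations: the rate is sharp and the factorized posterior is needed

**Proposition 5 (Two limits on recovery).** *Let $\theta$ be the probability that at least two features are active.*

*(a) There is a model whose readout never has more than one active latent, so that $\mathrm{Err}\ge\theta$, and for which*
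$$
\Delta\le\min\Big(1,\ \theta+\sum_j\rho_j^2\Big)+H(z\mid x).
$$

*(b) Suppose $q$ may be the exact posterior. For every $\ell\geq2$, there is a model with $\Delta\le\frac43\sum_j\rho_j^2$ that splits each feature $j$ into $\ell$ latents, each of prior probability at most $4\rho_j/(3\ell)$.*

With many rare features and long atoms, the terms $\sum_j\rho_j^2$, $\eta$ and $H(z\mid x)$ tend to zero, while $\theta$ can be any number in $(0,1)$. Part (a) then shows that the linear rate is optimal and that $C\ge1$. It also shows that one excess nat can buy a lookup table, which misreads almost every input.

Part (b) shows that Theorem 1 fails under exact inference, where duplicates are almost free. It is the mean-field approximation that forces one latent per feature.

## 5 Extending the guarantee to real-valued codes

Most SAEs use real amplitudes and have no likelihood. In the noiseless setting, a corresponding theorem holds for the *total correlation* $T$ of their latents. This is the KL divergence from their joint law to the product of their marginals.

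**Theorem 6 (Nearly independent latents are monosemantic).** *Let $x=Az$, where the $z_j$ are independent, $\Pr(z_j=0)\ge3/4$, and $z_j$ has no other point mass. Suppose that any set of at most $4L$ true atoms is linearly independent, for an integer $L\ge1$. Let $\eta_0$ be the probability that $z$ has more than $L$ nonzero entries.*

*Let $y=g(x)\in\mathbb R^K$ be any code with $x=b+\Phi y$ almost surely and all $\phi_i\ne0$. Then there are resting values $m_i$ such that, with probability at least $1-C(T+\eta_0)$:*

- *every latent with $y_i\ne m_i$ has its atom parallel to a true atom;*
- *$\sum_{i:\,\phi_i\parallel a_j}(y_i-m_i)\phi_i=z_ja_j$ for every $j$.*

*The constant $C$ is absolute.*

Several latents may share one feature here, for example by amplitude range. Latents that mix features are almost never active. The proof is in Appendix D.

## 6 Conclusion and Discussion

We proved that free energy controls feature recovery uniformly over widths, dictionaries and inference rules, at the optimal rate. This gives a reason why a free-energy model can benefit from width that harms a sparsity-trained one.

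**Limitations.** The theorem concerns the objective. It does not show that natural-gradient flow reaches a low value. The data must be close to the independent-feature model, which excludes strong hierarchies, and we make no claim that language-model activations qualify. Our constant is large, and the bound is informative only when $\Delta$ is a small fraction of a nat. Proposition 5 shows that no width-free theorem can go beyond one nat. The best constant, and bounds for larger $\Delta$ at polynomial width, remain open.

> When features are independent, a factorized prior and a factorized posterior together make misreading them costly, at every width.

## Appendix A Three lemmas on product distributions

We use the *small-set expansion* inequality (O'Donnell, 2014, Chapter 9). Let $E\subseteq\{0,1\}^n$ have density $e$. Draw a uniform point, and form a second point by resampling each coordinate independently with probability $1/2$. Then both points lie in $E$ with probability at most $e^{4/3}$.

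**Lemma A.1 (Linearity test).** *Let $\omega$ have $n$ independent coordinates, let $\Pr(\omega\notin G)\le\delta$, and let $f:G\to\mathbb R^N$ be measurable. Assume:*

*(i) $f$ agrees at any two points of $G$ that differ in one coordinate;*

*(ii) $f(\omega^1)+f(\omega^2)=f(\omega^3)+f(\omega^4)$ whenever all four points lie in $G$ and $(\omega^3,\omega^4)$ arises from $(\omega^1,\omega^2)$ by exchanging some coordinates.*

*Then some $c$ satisfies $\Pr(\omega\in G,\ f(\omega)=c)\ge1-1512\,\delta$.*

*Proof.* First consider the uniform cube, with $G^c$ of density at most $g\le1/1512$. We claim that for some $c$, the set $E=\{\omega\in G:f(\omega)\ne c\}$ has density $e\le6g$.

We use induction on $n$, the case $n=0$ being trivial. Split the cube by its last coordinate. In one half, $G^c$ has relative density at most $g$, and induction there supplies $c$. By (i), each point of $E$ in the other half has its neighbor in $E\cup G^c$. Hence $e\le7g\le1/216$.

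Now draw $\omega^1,\omega^2$ independently and exchange a uniformly random set of coordinates. If $\omega^1\in E$, then by (ii) one of the other three points lies in $E\cup G^c$. Small-set expansion applies to $(\omega^1,\omega^3)$ and to $(\omega^1,\omega^4)$, so
$$
e\le3g+e^2+2e^{4/3}\le3g+e/2 .
$$
This proves the claim.

For a general product law, take independent copies $\omega,\omega'$. Choosing each coordinate from one of the two copies defines a cube, which inherits (i) and (ii). Let $g$ be the density of $G^c$ in this cube, so that $\mathbb Eg\le\delta$.

Consider a uniformly random antipodal pair in this cube. If $g\le1/1512$, both points lie in $G$ and share a value of $f$, except with probability at most $14g$. For every $g$, the exceptional probability is therefore at most $1512g$. Unconditionally, the pair has the law of $(\omega,\omega')$. Thus $\sum_c\Pr(\omega\in G,f=c)^2\ge1-1512\delta$, and the largest of these probabilities is at least this sum. ∎

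**Lemma A.2 (Concentrated sums).** *Let the $y_i$ be independent real random variables and let the $s_i$ be nonzero vectors.*

*(a) If $\sum_iy_is_i=c$ with probability at least $1-e$, then $y$ takes one value with probability at least $1-2e$.*

*(b) If $\Pr(y_i=0)\ge1/2$ for all $i$, then $\Pr(\sum_iy_is_i=c)\le1/2$ for every $c\ne0$.*

*Proof.* (a) Take independent copies $y,y'$, and choose each coordinate from one of them by a fair coin. The result has the law of $y$. If $y_i\ne y_i'$, then given the other coins, at most one choice at $i$ gives the sum $c$. Hence $\Pr(y\ne y')\le2e$, and $\max_v\Pr(y=v)\ge\Pr(y=y')\ge1-2e$.

(b) Write $y_i=\sigma_iw_i$ with all variables independent and each $\sigma_i$ a fair bit. Condition on $w$. If $w=0$, the sum is zero. If $w_i\neq0$, then given the other bits, at most one value of $\sigma_i$ gives $c$. ∎

**Lemma A.3 (Few bits predict a rare event).** *Let the $y_i$ be independent bits with means $\pi_i$, and let $E$ be an event with $\Pr(E)\le\gamma/2$. The indices with $\Pr(E\mid y_i=1)>\gamma$ satisfy $\sum\pi_i\le4\Pr(E)/\gamma^2$.*

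*Proof.* Let $N$ be the sum of these bits and $\lambda=\mathbb EN$. Since $\operatorname{Var}N\le\lambda$, Cauchy–Schwarz gives $\gamma\lambda\le\mathbb E[N\mathbf 1_E]\le\lambda\Pr(E)+\sqrt{\lambda\Pr(E)}$. Rearrange. ∎

## Appendix B Feature recovery proofs

Let $P$ be the law of $(z,x,y)$, where $y\sim q(\cdot\mid x)$. Then $\Delta=D_{\rm KL}(P_{x,y}\|Q)$, so the squared Hellinger distance satisfies
$$
\mathcal H:=\sum_y\int\big(\sqrt{P(x,y)}-\sqrt{Q(x,y)}\big)^2dx\le\Delta .
$$
For any event $E$ determined by $(x,y)$, we have $|\sqrt{P(E)}-\sqrt{Q(E)}|\le\sqrt{\mathcal H}$. Therefore
$$
Q(E)\le2P(E)+2\mathcal H,\qquad P(E)\le2Q(E)+2\mathcal H. \tag{1}
$$
Write $\operatorname{odds}(u)=u/(1-u)$ and $\operatorname{logit}=\log\operatorname{odds}$. Put $\rho(S)=\prod_{j\in S}\rho_j$ and $\delta_0=\mathcal H+\eta>0$.

**Proposition B.1 (Recovery from Hellinger distance).** *There is an absolute $\gamma\in(0,1/100]$ with the following property. Let $0<\tau\le\gamma$, and suppose that $\delta:=\delta_0/\tau^2$ is below a sufficiently small absolute constant. Then there is a matching $\iota:J\to[K]$ such that*
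$$
\sum_{j\notin J}\rho_j=O(\delta),\qquad P\big(y_{\iota(j)}=\hat y_{\iota(j)}=z_j\ \text{for all }j\in J\big)\ge1-O(\delta).
$$
*For every $j\in J$, we also have $|\phi_{\iota(j)}-a_j|\le4\tau$ and $|\operatorname{logit}\pi_{\iota(j)}-\operatorname{logit}\rho_j|\le7\tau$.*

Taking $\tau=\gamma$, and using $\mathrm{Err}\le1$ when $\delta$ is not small, gives for every model
$$
\mathrm{Err}=O(\mathcal H+\eta). \tag{2}
$$

The proof occupies B.1–B.6. Constants in $O(\gamma)$ do not depend on $\gamma$, and $u\approx v$ means $u=(1+O(\gamma))v$. We first fix $\gamma$ small. Constants in $O(\delta)$ may depend on it, and we take $\delta$ small enough that these terms are below $\gamma/2$.

### B.1 The true code is a linear function of the latents

Let $\mathcal Z$ attain $\eta$ and put $D=D(\mathcal Z)$. Since $\eta<1$, we have $As\ne0$ for all $s\in D$. As $D=-D$, the formula
$$
\|v\|=\max_{s\in D}\frac{\langle As,v\rangle}{|As|^2}
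$$
defines a seminorm, taken to be zero if $D$ is empty. It satisfies $\|As\|\ge1$ for $s\in D$.

Let $\mathcal X=\{Az'+v:z'\in\mathcal Z,\ \|v\|<1/4\}$. By the triangle inequality, each $x\in\mathcal X$ has a unique such code $\hat z(x)$. Likewise, for points of $\mathcal X$,
$$
x^1+x^2=x^3+x^4\ \Longrightarrow\ \hat z(x^1)+\hat z(x^2)=\hat z(x^3)+\hat z(x^4), \tag{3}
$$
$$
\|x^1-x^2\|\le1/2\ \Longrightarrow\ \hat z(x^1)=\hat z(x^2). \tag{4}
$$
A Gaussian union bound gives $P(\|\varepsilon\|\ge1/4)\le\sum_{s\in D}e^{-|As|^2/32}$. Hence $P(x\in\mathcal X,\ \hat z(x)=z)\ge1-\eta$.

If some $x$ has both $x$ and $x+\phi_i$ in $\mathcal X$, set $s_i=\hat z(x+\phi_i)-\hat z(x)$. By (3), this does not depend on the choice of $x$. Otherwise set $s_i=0$.

Under $Q$, write $x=b+\Phi y+\xi$ with $\xi=\xi_1+\dots+\xi_n$ and independent $\xi_l\sim\mathcal N(0,\Sigma/n)$. For large $n$, we have $\max_l\|\xi_l\|\le1/4$ except with probability $\delta_0$. Let $G$ be the event that this holds and $x\in\mathcal X$. By (1), $Q(G^c)=O(\delta_0)$.

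Apply Lemma A.1 to $\omega=(y_1,\dots,y_K,\xi_1,\dots,\xi_n)$ and $f=\hat z(x)-\sum_iy_is_i$. Condition (i) follows from the definition of $s_i$ and from (4). Condition (ii) follows from (3). We obtain a vector $s_0$ such that
$$
x\in\mathcal X\quad\text{and}\quad\hat z(x)=s_0+\sum_iy_is_i \tag{5}
$$
except with $Q$-probability $O(\delta_0)$. By (1), the same holds under $P$.

### B.2 The factorized posterior is almost deterministic

Let $R=\{i\geq1:s_i\ne0\}$. For each $x\in\mathcal X$, apply Lemma A.2(a) to the product law of $y_R$ under $q(\cdot\mid x)$, for which $\hat y_R(x)$ is a mode. The conditional probability that $y_R\ne\hat y_R(x)$ is at most twice the conditional probability that (5) fails. Averaging and using (1),
$$
y_R=\hat y_R(x)\quad\text{except with probability }O(\delta_0)\text{ under both }P\text{ and }Q. \tag{6}
$$

### B.3 A set on which the two laws agree

Let $\hat p$ be the sub-probability density of $x$ under $P$ on the event $\{x\in\mathcal X,\ \hat z(x)=z\}$. Let $\hat q$ be that of $x$ under $Q$ on the event $\{y_R=\hat y_R(x)\}$. Explicitly,
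$$
\hat p(x)=\mathbf 1_{\mathcal X}(x)\,P_z(\hat z(x))\,\mathcal N(x;A\hat z(x),I),\qquad \hat q(x)=Q_{y_R}(\hat y_R(x))\,\psi\big(x-\Phi_R\hat y_R(x)\big),
$$
where $\psi$ is the density of $b+\sum_{i\notin R}y_i\phi_i+\xi$ under $Q$.

Each is dominated by the corresponding density of $x$ and has mass $1-O(\delta_0)$. Since $(\sqrt u-\sqrt v)^2\le|u-v|$, the triangle inequality gives $\int(\sqrt{\hat p}-\sqrt{\hat q})^2=O(\delta_0)$. Wherever $\hat q/\hat p\notin[e^{-\tau},e^\tau]$, this integrand is at least $\tau^2\max(\hat p,\hat q)/9$. Together with (5) and (6), this shows that
$$
\mathcal G=\Big\{x\in\mathcal X:\ \hat z(x)=s_0+\sum_{i\in R}\hat y_i(x)s_i,\quad e^{-\tau}\le\hat q(x)/\hat p(x)\le e^\tau\Big\}
$$
has mass $1-O(\delta)$ under both $\hat p$ and $\hat q$.

Define the events $G_P=\{x\in\mathcal G,\ \hat z(x)=z\}$ and $G_Q=\{x\in\mathcal G,\ y_R=\hat y_R(x)\}$. For every set $B$ of inputs,
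$$
e^{-\tau}P(G_P,\,x\in B)\le Q(G_Q,\,x\in B)\le e^\tau P(G_P,\,x\in B). \tag{7}
$$

Let $I=\{i\in R:Q(G_Q^c\mid y_i=1)\le\gamma\}$. By Lemma A.3, $\sum_{i\in R\setminus I}\pi_i=O(\delta)$. Delete from $\mathcal G$ every input with $\hat y_i(x)=1$ for some $i\in R\setminus I$, and keep the same notation for the smaller events. Then (7) persists, and both events still have probability $1-O(\delta)$. By independence and $\pi_i\le1/2$,
$$
Q(G_Q^c\mid y_i=v)\le2\gamma\qquad(i\in I,\ v\in\{0,1\}). \tag{8}
$$

### B.4 Each latent in $I$ is a conjunction of features

Fix $i\in I$. Draw $\xi$ and the other latents from $Q$, and consider the two states with $y_i=0$ and $y_i=1$. By (8), both lie in $G_Q$ with probability at least $1-4\gamma$. In that case the input of the first state lies in
$$
B=\{x\in\mathcal G:\ x+\phi_i\in\mathcal G,\ \ \hat q(x+\phi_i)=\operatorname{odds}(\pi_i)\,\hat q(x)\}.
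$$
By (7), $P(G_P,\,x\in B)\ge e^{-\tau}(1-\pi_i)(1-4\gamma)\ge2/5$.

On this event, $z$ and $z+s_i$ are both binary. An entry $-1$ in $s_i$ would force the corresponding feature to be active, which has probability at most $1/4$. So $s_i=\mathbf 1_{S_i}$ for a nonempty set $S_i$.

Put $v_i=\phi_i-As_i$. On the same event,
$$
\log\frac{\hat p(x+\phi_i)}{\hat p(x)}=\sum_{j\in S_i}\operatorname{logit}\rho_j-\langle v_i,\varepsilon\rangle-\tfrac12|v_i|^2 ,
$$
and the left side is within $2\tau$ of $\operatorname{logit}\pi_i$. Thus the Gaussian $\langle v_i,\varepsilon\rangle$ lies in a fixed interval of length $4\tau$ with probability at least $2/5$.

The bound on the Gaussian density forces $|v_i|\le10\tau/\sqrt{2\pi}\le4\tau$. The interval must meet $[-|v_i|,|v_i|]$, whose complement has probability below $1/3$. Its center is therefore at most $6\tau$ in absolute value. Since $\frac12|v_i|^2\le\tau$,
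$$
|\phi_i-As_i|\le4\tau,\qquad\Big|\operatorname{logit}\pi_i-\sum_{j\in S_i}\operatorname{logit}\rho_j\Big|\le7\tau. \tag{9}
$$

Next, fix a feature $j$ and let $I_j=\{i\in I:j\in S_i\}$. By (7), $Q(G_Q,\ \hat z_j=0)>1/2$. On this event, $\sum_{i\in I_j}y_i=-s_{0,j}$. Lemma A.2(b) gives $s_{0,j}=0$. Hence
$$
\hat z(x)=\sum_{i\in I}\hat y_i(x)\mathbf 1_{S_i}\qquad\text{for all }x\in\mathcal G. \tag{10}
$$

By (7), (8) and (10), $\rho(S_i)\ge P(G_P,\ \hat y_i=1)\ge e^{-\tau}(1-2\gamma)\pi_i$. Conversely, (9) gives
$$
\operatorname{odds}(\rho(S_i))\le\prod_{j\in S_i}\operatorname{odds}(\rho_j)\le e^{7\tau}\operatorname{odds}(\pi_i),
$$
so $\rho(S_i)\le e^{7\tau}\pi_i$. Therefore
$$
\rho(S_i)\approx\pi_i\qquad(i\in I). \tag{11}
$$

### B.5 Almost every feature has its own latent

Let $J=\{j:P(G_P^c\mid z_j=1)\le\gamma\}$. By Lemma A.3, $\sum_{j\notin J}\rho_j=O(\delta)$.

Fix $j\in J$ and put $\Pi=\sum_{i\in I_j}\pi_i$. On $G_Q$ we have $\sum_{i\in I_j}y_i=\hat z_j\in\{0,1\}$. So (7) and (8) give
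$$
\Pi\approx\sum_{i\in I_j}Q(G_Q,\ y_i=1)=Q(G_Q,\ \hat z_j=1)\approx\rho_j .
$$

Define $N(z)=|\{i\in I_j:S_i\setminus\{j\}\subseteq z\}|$, which does not depend on $z_j$. By (11), $\mathbb E_PN=\sum_{i\in I_j}\rho(S_i)/\rho_j\approx1$. By (10), $N\ge1$ on $G_P\cap\{z_j=1\}$. Hence
$$
P(N=0)\le\gamma,\qquad P(N\ge2)\le\mathbb E_PN-P(N\ge1)=O(\gamma).
$$

Now draw a first state $(y,\xi)$ from $Q$. Independently draw $i_1\in I_j$ with probabilities $\pi_i/\Pi$, and form a second state by setting $y_{i_1}=1$.

By (7), with probability $1-O(\gamma)$ the first state lies in $G_Q$ and has $N(\hat z)\ge1$. In that case let $i_0$ be the smallest index that $N$ counts.

By (8), the second state lies in $G_Q$ with probability at least $1-2\gamma$. The probability that it lies in $G_Q$ and has $N(\hat z)\ge2$ is
$$
\frac1\Pi\sum_{i\in I_j}Q(G_Q,\ y_i=1,\ N\ge2)=\frac{Q(G_Q,\ \hat z_j=1,\ N\ge2)}\Pi\le\frac{e^\tau\rho_jP(N\ge2)}\Pi=O(\gamma).
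$$

When both states lie in $G_Q$, (10) shows that the second code contains both the first code and $S_{i_1}$. So $N$ counts both $i_0$ and $i_1$ at the second state. It follows that $i_1=i_0$ with probability $1-O(\gamma)$.

But $i_1$ is independent of the first state. Hence one index $\iota(j)\in I_j$ has $\pi_{\iota(j)}\approx\Pi\approx\rho_j$, and the other indices in $I_j$ have total prior mass $O(\gamma)\rho_j$.

By (11), $\rho(S_{\iota(j)})\approx\rho_j$. A second element of $S_{\iota(j)}$ would make this at most $\rho_j/4$. Therefore $S_{\iota(j)}=\{j\}$. So $\iota$ is injective, and (9) gives the stated bounds on atoms and priors.

### B.6 The remaining conjunctions rarely fire

Let $\mathcal C=\{i\in I\setminus\iota(J):S_i\subseteq J\}$. We show that its total prior mass is $O(\delta)$.

By B.5, each member has $\pi_i=O(\gamma)$. We can therefore choose $\mathcal C_0\subseteq\mathcal C$ of mass $\lambda=O(\gamma)$ such that either $\mathcal C_0=\mathcal C$ or $\lambda\ge\gamma$. It suffices to prove $\lambda=O(\delta)$, since this excludes the second case.

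We use the following notation:

- $\zeta=\sum_{i\in I}y_i\mathbf 1_{S_i}$, which equals $\hat z(x)$ on $G_Q$.
- $W$ is the event that $y_i=1$ for some $i\in\mathcal C_0$.
- $M(z)=|\{i\in\mathcal C_0:S_i\subseteq z\}|$, and $U=\{z\in\{0,1\}^{K_\star}:M(z)\ge1\}$.
- $\mu(z)=Q(W^c,\ \zeta=z)$.

Thus $\mu(U)$ is the probability that the model generates one of these conjunctions without using any latent in $\mathcal C_0$. We bound it from both sides.

**Upper bound.** By (8) and inclusion–exclusion, $Q(G_Q\cap W)\ge(1-2\gamma)\lambda-\lambda^2=(1-O(\gamma))\lambda$. On this event $\zeta\in U$. Using (7) and (11),
$$
(1-O(\gamma))\lambda\le P(U)\le\mathbb E_PM\approx\lambda. \tag{12}
$$
Also $Q(\zeta\in U)\le e^\tau P(U)+O(\delta)$. Subtracting the contribution of $G_Q\cap W$ gives
$$
\mu(U)\le O(\gamma)\lambda+O(\delta). \tag{13}
$$

**Lower bound.** Let $\mathcal B=\{z:P(G_P\mid z)<1/2\}$, so that $P(\mathcal B)=O(\delta)$. For a binary $z\notin U$, the event $\zeta=z$ excludes $W$. Hence (7) gives
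$$
\mu(z)\ge\tfrac12e^{-\tau}P(z)\qquad(z\notin U\cup\mathcal B).
$$
If $j\in J$ and $z_j=0$, then $\zeta=z$ forces $y_{\iota(j)}=0$. Switching this latent on is injective and preserves $W^c$. So
$$
\mu(z\cup\{j\})\ge\operatorname{odds}(\pi_{\iota(j)})\,\mu(z)\ge e^{-7\tau}\operatorname{odds}(\rho_j)\,\mu(z).
$$

Choose an element $j_i\in S_i$ for each $i\in\mathcal C_0$. If $M(z)=1$, let $i$ be the index counted and put $z^-=z\setminus\{j_i\}$. Then $z^-\notin U$ and $P(z)=\operatorname{odds}(\rho_{j_i})P(z^-)$. The last two displays give
$$
\mu(z)\ge P(z)/3\qquad\text{whenever }M(z)=1\text{ and }z^-\notin\mathcal B. \tag{14}
$$

By (12), $P(M=1)\ge2P(U)-\mathbb E_PM\ge(1-O(\gamma))\lambda$. To control the event $z^-\in\mathcal B$, define the increasing function
$$
w(z)=\sum_{i\in\mathcal C_0}\operatorname{odds}(\rho_{j_i})\,\mathbf 1\{S_i\setminus\{j_i\}\subseteq z\}.
$$
We have $\mathbb E_Pw\le\frac43\mathbb E_PM\le2\lambda$, so $P(w>8)\le\lambda/4$. If $w(z)\le8$, then $w(z^-)\le8$. Since $z$ is determined by $(z^-,i)$,
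$$
P\big(M=1,\ w\le8,\ z^-\in\mathcal B\big)\le\sum_{z'\in\mathcal B:\ w(z')\le8}P(z')\,w(z')\le8P(\mathcal B)=O(\delta).
$$
Summing (14) now gives $\mu(U)\ge(\tfrac14-O(\gamma))\lambda-O(\delta)$. Comparison with (13) proves $\lambda=O(\delta)$.

**Conclusion.** By (6), (7) and the mass bounds just proved, the following hold together with $P$-probability $1-O(\delta)$:

- $G_P$ holds and $y_R=\hat y_R$;
- no feature outside $J$ is active;
- $\hat y_i=0$ for all $i\in\mathcal C$.

On this event, (10) forces $\hat y_i=0$ for every $i\in I$ with $S_i\not\subseteq J$. Only the latents $\iota(j)$ remain in (10), so $z_j=\hat y_{\iota(j)}=y_{\iota(j)}$ for all $j\in J$. This proves Proposition B.1. ∎

### B.7 Proof of Theorem 1

The first assertion follows from (2). For the rest, apply Proposition B.1 with $\tau=\gamma t$. Its smallness condition follows from $\delta_t\le1$ when $C$ is large. This gives the first two bounds in (b).

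Let $E$ be the event that $y_{\iota(j)}\ne z_j$ for some $j\in J$, so $P(E)=O(\delta)$. Discard the features with $P(E\mid z_j=1)>t/8$. By Lemma A.3, their total frequency is $O(\delta/t^2)$.

Put $\bar r_i=P(y_i=1)$. Since the prior is a product law,
$$
\sum_i(\sqrt{\bar r_i}-\sqrt{\pi_i})^2\le\sum_iD_{\rm KL}(P_{y_i}\|Q_{y_i})\le\Delta .
$$
Discard also the features with $\bar r_{\iota(j)}>(1+t/8)\pi_{\iota(j)}$. Their total frequency is $O(\Delta/t^2)$. The restricted matching satisfies (a).

For each remaining $j$,
$$
P(y_{\iota(j)}\ne z_j)=\bar r_{\iota(j)}-\rho_j+2P(y_{\iota(j)}=0,\ z_j=1)\le\big[(1+\tfrac t8)e^{7\gamma t}-1+\tfrac t4\big]\rho_j\le\tfrac t2\rho_j .
$$
Given $(z,x)$, each $y_i$ equals $\hat y_i$ with probability at least $1/2$. Thresholding therefore at most doubles the error, which completes (b).

For (c), let $z'$ have entries $y_{\iota(j)}$ on the matched features and zero elsewhere. Under $Q$, it is independent of the unmatched latents. Under $P$, it differs from $z$ with probability $O((\Delta+\eta)/t^4)$. Squared Hellinger distance is at most twice total variation and does not increase under measurable maps. The triangle inequality now proves (c). ∎

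## Appendix C Superposition, width, and sharpness proofs

**Proof of Proposition 2.** Let $\mathcal Z$ consist of the codes with at most $L$ active features. The Chernoff bound gives $\Pr(z\notin\mathcal Z)\le(ek/L)^L\le K_\star^{-m}/2$.

A vector $s\in D(\mathcal Z)$ has entries in $\{-2,\dots,2\}$ and support size $l\le4L$. There are at most $(4K_\star)^l$ such vectors for each $l$. By $|s|^2\ge l$, concavity of the logarithm, and the hypothesis,
$$
\mathbb E_Ae^{-|As|^2/32}=\Big(1+\frac{c^2|s|^2}{16d}\Big)^{-d/2}\le\Big(1+\frac{c^2L}{4d}\Big)^{-dl/(8L)}\le(4K_\star)^{-(m+1)l}.
$$
The total is at most $\sum_{l\ge1}(4K_\star)^{-ml}\le K_\star^{-m}/3$. ∎

**Proof of Corollary 3.** Any matching omits features of total frequency at least $\bar\rho_K$. This gives the lower bound.

For the upper bound, consider the model with the true atoms and frequencies for $j\le\min(K,K_\star)$, with $b=\sum_{j>K}\rho_ja_j$ and $\Sigma=I$. Let its inference rule return a most probable code. Any surplus latents receive zero atoms and $r_i=\pi_i$, at no cost.

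The most probable code has free energy no larger than the true code $z_{\le K}$. Hence $\mathbb E\mathcal F\le H(z)+h(\varepsilon)+\frac12c^2\bar\rho_K$. Since
$$
h(x)=H(z)+h(\varepsilon)-H(z\mid x), \tag{15}
$$
every $\kappa$-optimal model has $\Delta\le\kappa+\frac12c^2\bar\rho_K+H(z\mid x)$. Apply Theorem 1. ∎

**Proof of Corollary 4.** (a) We follow the affinity argument of Barron and Cover (1991). Put $u=\mathbb E\,e^{-(\mathcal F+\log p)/2}$. By Jensen's inequality,
$$
1-\frac{\mathcal H}2=\int\sqrt{p}\ \mathbb E_q\sqrt{Q/q}\ \ge\int\sqrt p\,e^{-\mathcal F/2}=u .
$$
Thus $\mathcal H\le-2\log u$. By Markov's inequality and a union bound, with probability $1-\alpha$ every model in $\mathcal M$ satisfies
$$
\prod_{l=1}^n e^{-(\mathcal F(x_l)+\log p(x_l))/2}\le u^n|\mathcal M|/\alpha .
$$
Take logarithms and apply (2).

(b) The triangle inequality gives $\mathcal H\le2\Delta+2\nu$ for the Bernoulli–Gaussian law. Apply (2), and transfer the misreading event to the actual law as in (1). ∎

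**Proof of Proposition 5.** (a) Write $P_s=\Pr(z=s)$. Use one latent for each nonzero code $s$, with atom $As$ and prior $P_s$. Take $b=0$ and $\Sigma=I$. Let inference return a most probable state among those with at most one active latent.

Comparing with the state that represents the true code, and using (15),
$$
\Delta-H(z\mid x)\le P_0\log P_0-\sum_{s\ne0}(1-P_s)\log(1-P_s)\le1-P_0+P_0\log P_0 .
$$
The right side is at most $1$. With $o_j=\operatorname{odds}(\rho_j)$, it equals $\theta+P_0\sum_j[o_j-\log(1+o_j)]$. Each bracket is at most $o_j^2/2\le\rho_j^2$.

(b) Take $b=0$ and $\Sigma=I$. Give feature $j$ exactly $\ell$ latents, each with atom $a_j$ and prior $1-(1-\rho_j)^{1/\ell}$. This prior lies in $[\rho_j/\ell,\,4\rho_j/(3\ell)]$.

The number of active copies is zero with probability $1-\rho_j$, and is one with probability at least $\rho_j(1-\rho_j)$. Under exact inference, $\Delta=D_{\rm KL}(P_x\|Q_x)$. Data processing bounds this by $-\sum_j\rho_j\log(1-\rho_j)\le\frac43\sum_j\rho_j^2$. ∎

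## Appendix D Real-valued codes

**Proof of Theorem 6.** We may assume that $\delta=T+\eta_0$ is small. Let $P$ be the law of $y$ and $Q$ the product of its marginals, with $x=b+\Phi y$ under both. Then (1) holds with $T$ in place of $\mathcal H$, and the total variation distance is at most $\sqrt T$.

Let $\mathcal X$ be the set of inputs with an $L$-sparse code $\hat z(x)$. Linear independence makes this code unique and gives (3). Let $s_i$ be the unique $2L$-sparse solution of $As_i=\phi_i$ if one exists, and zero otherwise. If $x$ and $x+v\phi_i$ both lie in $\mathcal X$, their codes differ by $vs_i$. Lemma A.1 therefore gives $s_0$ such that
$$
x\in\mathcal X\quad\text{and}\quad\hat z(x)=\zeta:=s_0+\sum_iy_is_i
$$
except with probability $O(\delta)$, under both laws. We consider three kinds of latent.

*Latents with $s_i=0$.* Multiplying by $A$ shows that $\sum_{i:s_i=0}y_i\phi_i=As_0-b$ except with probability $O(\delta)$. By Lemma A.2(a), these latents jointly equal constants $m_i$ except with $Q$-probability $O(\delta)$.

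Every other latent has an entry $s_{ij}\ne0$. Since $Q(\zeta_j=0)\ge0.7$, conditioning on the remaining latents shows that $y_i$ takes some value $m_i$ with probability at least $0.7$.

*Latents with two or more nonzero entries.* Fix two such entries $s_{ij}$ and $s_{il}$. Then
$$
Q(\zeta_j=\zeta_l=0,\ y_i=m_i)\ge\tfrac9{16}-0.3-O(\sqrt\delta)\ge\tfrac14 .
$$
So with probability at least $1/4$ over the other latents, $(\zeta_j,\zeta_l)=(y_i-m_i)(s_{ij},s_{il})$ for every value of $y_i$.

Let $\mathcal N_0$ be the set of codes whose $(j,l)$ entries form a nonzero multiple of $(s_{ij},s_{il})$, for some latent $i$ of this kind. The true amplitudes are independent and have no point mass away from zero, so $\Pr(z\in\mathcal N_0)=0$. Hence $Q(\zeta\in\mathcal N_0)=O(\delta)$.

On the other hand, $Q(\zeta\in\mathcal N_0\mid y_i\ne m_i)\ge1/4$ whenever the condition has positive probability. Apply Lemma A.3 to the bits $\mathbf 1\{y_i\ne m_i\}$ with threshold $1/5$. It shows that all these latents equal their resting values except with $Q$-probability $O(\delta)$.

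*Latents with one nonzero entry.* These are exactly the latents whose atoms are parallel to a true atom. When all other latents equal their resting values,
$$
\zeta_j=c_j+\sum_{i:\,\phi_i\parallel a_j}(y_i-m_i)s_{ij}
$$
for constants $c_j$. The right side vanishes with $Q$-probability above $1/2$, so Lemma A.2(b) gives $c_j=0$.

Finally, transfer the exceptional events to $P$ using (1). There $\zeta=z$ except with probability $O(\delta)$. Multiplying the last display by $a_j$ completes the proof. ∎
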